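\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\LR}{\mathcal{L}_R}
\newcommand{\Lc}{\mathcal{L}_c}
\newcommand{\Vn}{V^{\mathrm{nom}}}
\newcommand{\Ii}{I^{\mathrm{inj}}}

\title{Distributed Control of Multi-Terminal HVDC Systems:
A Counterexample and a Short Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-terminal high-voltage direct current (MTDC) grids can use
distributed averaging to regulate voltage and to share current at minimal
cost. The main theorem of Andreasson, Dimarogonas, Sandberg and Johansson
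states that two matrix inequalities guarantee stability when one bus acts
as the voltage regulator. We show that this theorem cannot be proved at
full strength, because it is false: a three-bus system satisfies both
inequalities and is unstable. We then obtain all of its conclusions under
one further condition, which limits the asymmetry of a weighted product of
two graph Laplacians. The condition holds automatically when the
communication weights are proportional to the line conductances, which
includes the architecture recommended by those authors. The stability
proof consists of taking real parts in one scalar equation.
\end{abstract}

\section{Introduction}
In a multi-terminal high-voltage direct current (MTDC) grid, the
converters have to keep the voltages near their nominal values, and should
also divide any current imbalance among themselves economically. Local
droop control generally leaves a static error in both tasks. This has led
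to controllers in which the buses exchange information.

In \cite{ADSJ}, three such controllers are introduced, the first of which
goes back to \cite{ANDSJG}. The central result is
\cite[Theorem~7]{ADSJ}. It asserts that two matrix inequalities make the
first controller stabilizing, and that suitable gains then give optimal
limiting currents. The stability proofs for the other two controllers are
modelled on its proof, which reduces a block determinant and applies the
Routh--Hurwitz test to a scalar quadratic.

In \cite{TMGF}, a different consensus controller is studied for DC
microgrids. The same weighted product of Laplacians appears there, and its
symmetry is one of two alternative hypotheses
\cite[Assumption~4]{TMGF}. In mechanics, second-order systems with a
nonsymmetric stiffness matrix have long been studied by means of complex
Rayleigh quotients, see \cite{Frik,KP}. The case of symmetric stiffness is
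the setting of the classical Kelvin--Tait--Chetaev theorem; see also
\cite{BB}. Our method is borrowed from that literature, although none of
its theorems is needed.

This paper makes two contributions. First, we show that
\emph{\cite[Theorem~7]{ADSJ} is false as stated}, even with three buses,
equal capacitances and equal proportional gains. We know of no earlier
counterexample or correction. Second, we give a short proof of all its
conclusions under one added hypothesis, condition \eqref{A3} below. The
hypothesis is automatic if the communication graph equals the weighted
line graph, so that case of the theorem \cite[Corollary~8]{ADSJ} is
recovered in full. The stability proof needs no determinant, no
Routh--Hurwitz test and no strict positivity of the stiffness term. It
treats the first two controllers of \cite{ADSJ} together, and relies on
none of the lemmas of that paper.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:model}
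states the model and the claim under study.
Section~\ref{sec:general} describes the equilibrium and the eigenvalues.
The corrected theorem is proved in Section~\ref{sec:control}, and the
counterexample is given in Section~\ref{sec:example}.
Section~\ref{sec:discussion} lists what is left open.

\section{Notation}
\label{sec:notation}
All graphs are undirected and connected, with $n\ge2$ vertices and
positive edge weights. Their Laplacians are thus symmetric and positive
semidefinite, with kernel spanned by the all-ones vector $1_n$ and with
range $1_n^\perp$. We write $I_n$ for the identity matrix, $e_1$ for its
first column, $x^*$ for the conjugate transpose, and $\|\cdot\|$ for the
Euclidean and spectral norms. For a real square matrix $X$, let
$X_s=(X+X^T)/2$ and $X_a=(X-X^T)/2$. Every $x\in\mathbb{C}^n$ satisfies
\begin{equation}
\re x^*Xx=x^*X_sx,\quad |\im x^*Xx|\le\|X_a\|\,\|x\|^2 .
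\label{eq:parts}
\end{equation}

\section{Model and problem setup}
\label{sec:model}
As in \cite{ADSJ}, the bus voltages $V\in\mathbb{R}^n$ obey
\begin{equation}
C\dot V=-\LR V+\Ii+u .
\label{eq:plant}
\end{equation}
Here $C$ is the positive diagonal matrix of capacitances, $\LR$ is the
Laplacian whose weights are the line conductances $1/R_{ij}$, and $\Ii$ is
a constant vector of injected currents. The controlled currents $u$ are
generated by
\begin{equation}
\begin{aligned}
u&=K^P(\hat V-V),\\
\dot{\hat V}&=\kappa gg^T(\Vn-V)-\gamma\Lc(\hat V-V),
\end{aligned}
\label{eq:ctrl}
\end{equation}
where $K^P$ is positive diagonal, $\kappa,\gamma>0$, $\Vn$ is the vector
of nominal voltages, and $\Lc$ is the communication Laplacian, with
weights $c_{ij}$. The vector $g\neq0$ has nonnegative entries.
Controller~I of \cite{ADSJ} is the case $g=e_1$, $\kappa=K_1^V$.
Controller~II is the case $g=1_n$, $\kappa=k^V$.

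\begin{objective}
\label{obj}
Let $F$ be a positive diagonal cost matrix. The currents $u(t)$ should
converge to the vector $u^{\mathrm{opt}}$ that minimizes $\frac12u^TFu$
among all $u$ for which $\LR V=\Ii+u$ is solvable. The voltages should
converge to a minimizer of $\frac12\sum_ig_i(V_i-\Vn_i)^2$ among the
solutions of $\LR V=\Ii+u^{\mathrm{opt}}$.
\end{objective}

To state the stability conditions, put $D=(K^P)^{-1}$ and
\begin{gather*}
M=DC,\qquad T=\gamma\Lc D\LR,\\
B=I_n+D\LR+\gamma\Lc M .
\end{gather*}
The two hypotheses of \cite[Theorem~7]{ADSJ}, numbered (15) and (16)
there, are
\begin{gather}
\beta\triangleq1+\lambda_{\min}\big((D\LR)_s\big)
+\gamma\lambda_{\min}\big((\Lc M)_s\big)>0,
\tag{A1}\label{A1}\\
\lambda_{\min}(T_s)\ge0 .
\tag{A2}\label{A2}
\end{gather}
That theorem claims that, for $g=e_1$, these conditions imply stability,
the limit $V_1(t)\to\Vn_1$, and Objective~\ref{obj} if $K^P=F^{-1}$.

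\section{General properties of the closed loop}
\label{sec:general}
Equations \eqref{eq:plant}--\eqref{eq:ctrl} form an affine system in
$(\hat V,V)$, whose system matrix we call $A$. The two lemmas of this
section hold without \eqref{A1} and \eqref{A2}. The first is the
steady-state calculation of \cite{ADSJ}. Carrying it out before the
stability analysis also rules out the eigenvalue zero.

\begin{lemma}
\label{lem:eq}
The closed loop has exactly one equilibrium, and hence $A$ is nonsingular.
At this equilibrium $g^T(V-\Vn)=0$. If $K^P$ is a positive multiple of
$F^{-1}$, the equilibrium attains both minima in Objective~\ref{obj}.
\end{lemma}

\begin{proof}
Summing the components of $\dot{\hat V}=0$ gives $g^T(V-\Vn)=0$, since
$g^T1_n>0$. What remains of that equation says that $\hat V-V=c1_n$ for a
scalar $c$. The equation $\LR V=\Ii+cK^P1_n$ is solvable for exactly one
$c$, namely the one for which the right side sums to zero. It then
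determines $V$ up to a multiple of $1_n$, and $g^T(V-\Vn)=0$ fixes that
multiple. So an equilibrium exists and is unique.

If $K^P$ is a multiple of $F^{-1}$, then $Fu$ is a multiple of $1_n$. Any
feasible current is $u+d$ with $1_n^Td=0$, and its cost exceeds that of
$u$ by $\frac12d^TFd$. Likewise, replacing $V$ by $V+h1_n$ increases the
voltage cost by $\frac12h^2g^T1_n$.
\end{proof}

The second lemma obtains the matrix polynomial of \cite{ADSJ} by one
substitution.

\begin{lemma}
\label{lem:Q}
A number $s\in\mathbb{C}$ is an eigenvalue of $A$ if and only if the
following matrix is singular:
\begin{align*}
Q(s)&=(sI_n+\gamma\Lc)D(sC+\LR)+sI_n+\kappa gg^T\\
&=s^2M+sB+T+\kappa gg^T .
\end{align*}
\end{lemma}

\begin{proof}
The eigenvector equations for $(\hat x,x)$ are
\begin{align*}
\hat x-x&=D(sC+\LR)x,\\
s\hat x&=-\kappa gg^Tx-\gamma\Lc(\hat x-x).
\end{align*}
The first expresses $\hat x$ linearly in terms of $x$, and turns the
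second into $Q(s)x=0$.
\end{proof}

\section{Distributed MTDC control}
\label{sec:control}

\subsection{Distributed averaging controllers I and II}
Conditions \eqref{A1} and \eqref{A2} involve symmetric parts only. The
missing hypothesis concerns the skew part of $T$. Let
\[
\mu=\|M\|,\qquad\rho=\|B_a\|,\qquad\sigma=\|T_a\|.
\]
We require a number $\tau\ge0$ such that
\begin{equation}
\begin{gathered}
|\im x^*Tx|\le\tau\re x^*Tx\quad\text{for all }x\in\mathbb{C}^n,\\
\tau(\mu\sigma+\rho\beta)<\beta^2 .
\end{gathered}
\tag{A3}\label{A3}
\end{equation}
If $T$ is symmetric, this holds with $\tau=0$ whenever $\beta>0$. Like
\eqref{A1} and \eqref{A2}, the condition does not involve $\kappa$ or $g$.

\begin{theorem}
\label{th:main}
Suppose that \eqref{A1}, \eqref{A2} and \eqref{A3} hold. Then the
equilibrium of \eqref{eq:plant}--\eqref{eq:ctrl} is globally exponentially
stable, and $g^T(V(t)-\Vn)\to0$. In particular, $V_1(t)\to\Vn_1$ under
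Controller~I. If moreover $K^P$ is a positive multiple of $F^{-1}$, then
Objective~\ref{obj} is met.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:eq}, it suffices to exclude an eigenvalue $s\ne0$ with
$\re s\ge0$. Given one, Lemma~\ref{lem:Q} provides a unit vector
$x\in\mathbb{C}^n$ with $Q(s)x=0$. Multiplication by $x^*/s$ gives
\begin{equation}
ms+b+a/s=0,
\label{eq:scalar}
\end{equation}
where $m=x^*Mx$, $b=x^*Bx$ and $a=x^*Tx+\kappa|g^Tx|^2$. Here $m>0$,
while $\re b\ge\beta$ and $\re a\ge0$ by \eqref{eq:parts}, \eqref{A1} and
\eqref{A2}. The real part of \eqref{eq:scalar} is
\[
m\re s+\re b+\frac{\re a\,\re s+\im a\,\im s}{|s|^2}=0,
\]
and therefore
\begin{equation}
0<\beta|s|\le|\im a|=|\im x^*Tx| .
\label{eq:key}
\end{equation}
For symmetric $T$ the right side is zero, and we are done.

In general, \eqref{eq:key} gives both $|s|\le\sigma/\beta$ and
$\beta|s|\le\tau\re a$. Since $a=-ms^2-bs$ and
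$\re(bs)\ge-\im b\,\im s\ge-\rho|s|$, we have
$\re a\le\mu|s|^2+\rho|s|$. Thus
\[
\beta\le\tau(\mu|s|+\rho)\le\tau(\mu\sigma/\beta+\rho),
\]
which contradicts \eqref{A3}.
\end{proof}

\begin{remark}
\label{rem:gap}
The proof in \cite{ADSJ} applies the Routh--Hurwitz test to $x^TQ(s)x=0$
as an equation with real coefficients. For nonreal $s$, however, $Q(s)$
need not have a real null vector. Conditions \eqref{A1} and \eqref{A2}
then control only the real parts of $b$ and $a$. Inequality
\eqref{eq:key} shows that $\im b$ cannot cause instability by itself.
Section~\ref{sec:example} shows that $\im a$ can.
\end{remark}

There are two simple ways to satisfy the new condition.

\begin{corollary}
\label{cor:design}
The conclusions of Theorem~\ref{th:main} hold in each of the following
cases.
\begin{enumerate}
\item[(i)] Condition \eqref{A1} holds, and $\Lc=\alpha\LR$ for some
$\alpha>0$.
\item[(ii)] $K^P=kK_0$ with $k$ sufficiently large, where $K_0$ is a
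positive diagonal gain for which \eqref{A2} holds and zero is a simple
eigenvalue of $T_s$. The threshold for $k$ is independent of $\kappa$ and
$g$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $T=\gamma\alpha\LR D\LR$ is symmetric and positive
semidefinite. In case (ii), $T1_n=T^T1_n=0$, so $x^*Tx$ depends only on
the component of $x$ orthogonal to $1_n$. By \eqref{eq:parts}, the first
line of \eqref{A3} holds with $\tau=\sigma/\lambda_2(T_s)$, where
$\lambda_2$ is the second smallest eigenvalue. This ratio does not depend
on $k$. As $k\to\infty$, we have $\mu,\rho,\sigma\to0$ and $\beta\to1$, so
\eqref{A1} and \eqref{A3} eventually hold.
\end{proof}

\subsection{Controller II with equal gains}
For Controller~II with equal proportional gains, taking real parts after a
different multiplication removes all three conditions.

\begin{theorem}
\label{th:II}
Let $g=1_n$ and $K^P=kI_n$ with $k>0$. Then the conclusions of
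Theorem~\ref{th:main} hold without \eqref{A1}--\eqref{A3}.
\end{theorem}

\begin{proof}
As before, suppose that $Q(s)x=0$ with $x\ne0$, $s\ne0$ and $\re s\ge0$.
The matrix $N=(sI_n+\gamma\Lc)^{-1}$ exists and maps $1_n$ to $1_n/s$.
Multiplication by $x^*N$ gives
\[
\frac1k\,x^*(sC+\LR)x+x^*(sN)x+\frac\kappa s\,|1_n^Tx|^2=0 .
\]
The outer terms have nonnegative real part. The middle term has positive
real part, as one sees by diagonalizing $\Lc$ orthogonally and using
$\re\big(s/(s+\lambda)\big)=(|s|^2+\lambda\re s)/|s+\lambda|^2>0$ for
$\lambda\ge0$. This is a contradiction.
\end{proof}

\section{A three-bus counterexample}
\label{sec:example}
We now show that \eqref{A3} cannot simply be deleted from
Theorem~\ref{th:main}. Connect bus~1 to buses~2 and~3 by lines of
conductance $3$ and $1$. Use the same two edges for communication, with
the weights exchanged:
\[
\setlength{\arraycolsep}{3pt}
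\LR=\begin{bmatrix}4&-3&-1\\-3&3&0\\-1&0&1\end{bmatrix},\quad
\Lc=\begin{bmatrix}4&-1&-3\\-1&1&0\\-3&0&3\end{bmatrix}.
\]

\begin{theorem}
\label{th:counter}
Apply Controller~I to this network, with $C=I_3$, $\gamma=1$,
$K^P=\varepsilon I_3$ and $\kappa=1/\varepsilon$. Conditions \eqref{A1}
and \eqref{A2} hold for every $\varepsilon>0$. For all sufficiently small
$\varepsilon>0$, however, $A$ has an eigenvalue with positive real part,
and $V_1(t)$ is unbounded along some solutions. Hence
\cite[Theorem~7]{ADSJ} is false.
\end{theorem}

\begin{proof}
Both $D\LR$ and $\Lc M$ are Laplacians, so $\beta=1$. Moreover,
\[
\varepsilon T=\Lc\LR=
\begin{bmatrix}22&-15&-7\\-7&6&1\\-15&9&6\end{bmatrix},
\]
whose quadratic form on $\mathbb{R}^3$ is
\[
(x_2-x_1)^2+(x_3-x_1)^2+5(x_2+x_3-2x_1)^2\ge0 .
\]
This verifies \eqref{A1} and \eqref{A2}.

With $z=s^2+\varepsilon s$, the matrix $\varepsilon Q(s)$ equals
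\[
\begin{bmatrix}
z+8s+23&-4s-15&-4s-7\\
-4s-7&z+4s+6&1\\
-4s-15&9&z+4s+6
\end{bmatrix}.
\]
Its determinant is
\begin{align*}
p_\varepsilon(s)={}&z^3+(16s+35)z^2+(48s^2+152s+93)z\\
&+16s^2+48s+27 .
\end{align*}
As $\varepsilon\to0$, this monic sextic tends to
\[
p_0(s)=s^6+16s^5+83s^4+152s^3+109s^2+48s+27 .
\]
The Routh array of $p_0$, with each row scaled by a positive factor, is
\[
\begin{array}{c|rrrr}
s^6&1&83&109&27\\
s^5&2&19&6\\
s^4&147&212&54\\
s^3&2369&774\\
s^2&388450&127926\\
s^1&-2396394\\
s^0&1
\end{array}
\]
where the negative entry is $388450\cdot774-2369\cdot127926$. By Routh's
theorem \cite[Ch.~XV]{Gant}, if the first column contains no zero, its
number of sign changes is the number of roots with positive real part. So
$p_0$ has two such roots. Let $s_0$ be one of them. By continuity,
$p_\varepsilon$ has a root $s_\varepsilon$ tending to $s_0$, and
$s_\varepsilon$ is an eigenvalue of $A$ by Lemma~\ref{lem:Q}.

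Finally, the matrix
\[
\varepsilon Q(s)-e_1e_1^T=(sI_3+\Lc)(sI_3+\LR)+\varepsilon sI_3
\]
is invertible for $(s,\varepsilon)$ near $(s_0,0)$. For small
$\varepsilon$, a nonzero null vector $x$ of $Q(s_\varepsilon)$ therefore
has $x_1\neq0$. Scaling it so that $x_1=1$ yields a real solution with
$V_1(t)=\Vn_1+\re e^{s_\varepsilon t}$, which is unbounded.
\end{proof}

\begin{remark}
As a numerical instance, $\varepsilon=10^{-3}$ gives an unscaled first
Routh column of approximately $1$, $16.0$, $73.5$, $129.0$, $82.1$,
$-0.22$, $27$. In the other direction, this network has $\rho=0$,
$\mu=\lambda_2(T_s)=1/\varepsilon$ and $\sigma=4\sqrt3/\varepsilon$. Thus
\eqref{A3} holds with $\tau=4\sqrt3$ when $\varepsilon^2>48$, and the
closed loop is then stable for every $\kappa>0$.
\end{remark}

\begin{remark}
Three buses is the smallest possible number, since for $n=2$ all
Laplacians are proportional and Corollary~\ref{cor:design}(i) applies. The
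example also refutes \cite[Theorem~3]{ANDSJG}, where $\kappa=1$. Indeed,
replacing $(C,\gamma,\kappa)$ by
$(C/\varepsilon,\varepsilon\gamma,\varepsilon\kappa)$ preserves \eqref{A1}
and \eqref{A2}, and multiplies $A$ by $\varepsilon$.
\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}
Conditions \eqref{A1} and \eqref{A2} do not guarantee stability of
Controller~I, even if the communication links follow the power lines. Once
\eqref{A3} is added, all conclusions of \cite[Theorem~7]{ADSJ} follow from
the equilibrium equations and the scalar identity \eqref{eq:scalar}. The
design rule of \cite{ADSJ}, which is to copy the line graph together with
its weights and to enforce \eqref{A1}, is thereby justified.

We do not claim that \eqref{A3} is necessary for stability. We have not
decided whether \eqref{A1} and \eqref{A2} alone suffice for Controller~II
with unequal gains, as \cite[Theorem~9]{ADSJ} asserts; the argument given
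there shares the gap described in Remark~\ref{rem:gap}. The third
controller of \cite{ADSJ} leads to a cubic matrix polynomial and has not
been treated here.

\end{document}
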